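# A Counting Analysis of Unbiased Search in Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Q-learning agent whose action-values start at zero acts at random until its first reward. Whitehead [1991] gave an explicit lower bound on the cost of this search in homogeneous state spaces. The bound is exponential in the depth of the space when more actions lead away from the goal than toward it.

The bound is proved here, with its exact constants, from one observation: on the way to the goal, every step outward across a given boundary must be undone by a step back. Taking expectations gives the time spent at each distance directly. The proof uses only linearity of expectation and the sum of a geometric series. It also covers the balanced case, where the original expression is undefined, and extends to state spaces that are not homogeneous.

## Introduction

An agent that is rewarded only at a goal has nothing to learn from until it gets there. The duration of its first search therefore limits how fast it can learn. Theorem 8 of [Whitehead, 1991], the main result of that paper, quantifies this limit for zero-initialized Q-learning [Watkins, 1989]. It is the baseline against which the paper's cooperative algorithms are measured. Those algorithms are not treated here. Koenig and Simmons [1993] later showed that a change of initial values or rewards makes the search tractable.

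Whitehead sketches a reduction to a one-dimensional random walk and refers to a technical report for the calculation [Whitehead and Ballard, 1991]. The usual analyses of such a walk ask how much time *remains* from each possible starting point. We instead fix one run and ask how much time is *spent* at each distance. These quantities can be read off in order, beginning at the goal, by counting crossings. Crossing counts are a classical device [Harris, 1952; Kesten *et al.*, 1975]. The contribution here is to show that their expectations, taken on the learner's own trajectory, are all that the theorem requires.

The main proof is given in full after the theorem and is then compared with the established methods. The remaining proofs are in the appendix.

## Characterizing the task

Actions are deterministic, and there is one goal state $G$. The *level* of a state is the least number of actions leading from it to $G$.

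**Definition 1 (homogeneous)** *A state space is* homogeneous of depth $k$ *if every action can be reversed by some action, the largest level is $k$, and there are constants $b_-,b_+,b_=$ such that each non-goal state has $b=b_-+b_++b_=$ actions, divided as follows.*

1. *Below level $k$, there are $b_-$ actions that lower the level by one, $b_+$ that raise it by one, and $b_=$ that preserve it.*
2. *At level $k$, there are $b_-$ actions that lower the level by one, and the rest preserve it.*

**Definition 2 (homogeneous problem solving task)** *In a* homogeneous problem solving task *the state space is homogeneous, entering $G$ earns reward 1, and every other step earns 0.*

The agent starts at level $i$, where $1\le i\le k$. Since the goal is reachable, $b_-\ge1$. Reversibility of actions belongs to Whitehead's definition but will not be used.

## Q-learning Analysis

After taking action $a$ in state $x$, receiving reward $r$, and arriving in state $y$, a Q-learning agent makes the update

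$$Q(x,a)\leftarrow(1-\alpha)Q(x,a)+\alpha\Big[r+\gamma\max_{a'}Q(y,a')\Big]. \tag{1}$$

**Definition 3 (zero-initialized)** *The agent is* zero-initialized *if it begins with $Q\equiv0$.*

We keep two conventions of the original analysis. First, search is unbiased: when the action-values are all equal, the next action is uniformly distributed given the past. This holds for Boltzmann selection, and for greedy or $\epsilon$-greedy selection with uniformly random tie-breaking. Second, no solution has been learned while $Q$ is still identically zero.

Let $L$ be the time needed to learn the actions along an optimal path. Let $T$ be the number of steps taken up to the first arrival at $G$. Write

$$P_+=\frac{b_+}{b_++b_-},\qquad P_-=1-P_+,\qquad P_==\frac{b_=}{b},\qquad \rho=\frac{P_+}{P_-}=\frac{b_+}{b_-},$$

and take $0^0=1$.

**Theorem 4 (Whitehead's bound)** *For a zero-initialized Q-learning agent on a homogeneous problem solving task,*

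$$E[L]\;\ge\;E[T]\;\ge\;H:=\frac{b}{b_-}\sum_{m=1}^{i}\sum_{j=m}^{k}\rho^{\,j-m}. \tag{2}$$

*When $P_+\ne1/2$, $H$ is Whitehead's expression:*

$$H=\frac{1}{1-P_=}\left\{\frac{P_+}{(1-2P_+)^2}\left[\frac{P_+}{P_-}\right]^{k-i}\left[\left(\frac{P_+}{P_-}\right)^{i}-1\right]+\frac{i}{1-2P_+}\right\}. \tag{3}$$

**Proof.** Until the goal is entered all rewards are zero, so (1) keeps $Q\equiv0$. Hence $L\ge T$, and each of the first $T$ actions is chosen uniformly. We may assume that the goal is reached with probability one, since otherwise $E[T]=\infty$.

Let $v_j$ be the expected number of these $T$ steps that are taken from level $j$. Then $v_0=0$ and $E[T]=v_1+\dots+v_k$.

A path from level $i$ to level $0$ crosses between levels $j$ and $j-1$ in alternating directions, and it ends on the lower side. So for $1\le j\le k$,

$$\#\{\text{steps } j\to j-1\}=\#\{\text{steps } j-1\to j\}+\mathbf 1_{j\le i}.$$

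Each step goes down with probability $b_-/b$, and each step from below level $k$ goes up with probability $b_+/b$. Taking expectations¹ gives

$$\frac{b_-}{b}\,v_j=\frac{b_+}{b}\,v_{j-1}+\mathbf 1_{j\le i}. \tag{4}$$

Starting from $v_0=0$, this yields $v_j=\frac{b}{b_-}\sum_{m=1}^{\min(i,j)}\rho^{\,j-m}$. Summing over $j$ proves (2).

For $\rho\neq1$, the geometric series in (2) sum to

$$H=\frac{b}{b_+-b_-}\sum_{m=1}^{i}\big(\rho^{\,k-m+1}-1\big)=\frac{b}{b_+-b_-}\left[\frac{\rho}{\rho-1}\,\rho^{\,k-i}(\rho^i-1)-i\right].$$

This is (3), because $\frac{b}{b_+-b_-}=\frac{1}{(1-P_=)(2P_+-1)}$ and $\frac{\rho}{\rho-1}=\frac{P_+}{2P_+-1}$. ∎

¹ *Let $A_t$ be the event that $t<T$ and the level at time $t$ is $j$. It is decided before the action at time $t$ is drawn. The expected number of steps $j\to j-1$ is therefore $\sum_t\Pr(A_t)\,b_-/b=v_j\,b_-/b$. Upward steps are counted in the same way.*

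Equation 4 also explains the exponential. Beyond the starting level, traffic across each boundary is equal in the two directions. Stepping out is $\rho$ times as likely as stepping back, so on average the agent must spend $\rho$ times as long on the outer level as on the inner one.

**Corollary 5** *The expected search time $E[T]$ is exactly $H$. When $P_+=1/2$, it equals $i(2k-i+1)/(1-P_=)$.*

Whitehead's corollary on state spaces of polynomial width follows as well.

**Corollary 6** *Consider homogeneous problem solving tasks with fixed $b_-,b_+,b_=$ and with $P_+>1/2$. If the number of states is $|S|=\Theta(k^d)$ for a fixed $d\ge1$, then $E[T]=\exp\big(\Theta(|S|^{1/d})\big)$ as $k\to\infty$.*

## Counting for a simpler proof

The quantity $H$ is a mean hitting time of a birth-and-death chain, and there are several established ways to compute it. We compare with these and with Whitehead's published sketch. We have not seen the technical report.

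One approach is first-step analysis [Feller, 1968, Chapter XIV], which gives a second-order difference equation with a condition at each end. Its most economical form, used for example in [Droste *et al.*, 2001], works with the mean time $e_j$ to pass from level $j$ to level $j-1$:

$$e_j=1+\frac{b_=}{b}\,e_j+\frac{b_+}{b}\,(e_{j+1}+e_j),\qquad 1\le j<k.$$

This argument has four supporting steps.

1. The level is shown to be a Markov chain, so that $e_j$ depends only on $j$.
2. The chain is restarted at passage times, by the strong Markov property.
3. The $e_j$ are shown to be finite, so that $e_j$ can be cancelled from the two sides.
4. A separate equation is written for level $k$.

None of these occurs in the proof of Theorem 4. That proof follows a single run and never restarts it. Equation 4 gives $v_j$ outright from $v_{j-1}$, so nothing is cancelled. It also holds unchanged at $j=k$, because the actions that behave differently there are not among the crossings counted. The final geometric sum is the same in both arguments.

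A second approach uses reversibility of the chain of levels. One finds its stationary distribution or its conductances, and then applies a theorem on mean return times or electrical networks [Palacios and Tetali, 1996; Aldous and Fill, 2002, Chapter 5; Levin and Peres, 2017, Section 2.5]. The calculation is short, but it rests on that theorem and on the reduction to a chain.

A third approach treats (3), as a function of $i$, as a potential. One checks that the potential falls by one per step on average, in the interior and at the boundary, and then applies optional stopping or the additive drift theorem [He and Yao, 2001; Kötzing, 2024, Theorem 2.3]. This too is short, but it needs both the formula in advance and a stopping theorem. The count needs neither.

The closest earlier ideas concern crossings themselves. Harris [1952] related the crossings of a random walk to a branching process. Kesten *et al.* [1975] expressed hitting times through a branching process with immigration, and Equation 4 is in substance the equation for the mean of such a process. It also expresses the fact that expected net crossings form a unit flow [Doyle and Snell, 1984], and a related constant-flux method for passage times appears in [Condamin *et al.*, 2007]. No novelty is claimed for the identity. The simplification comes from using it alone, without constructing the branching process, the network, or the chain.

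## Inhomogeneous Analysis

Because the proof never treats the level as a Markov chain, states on the same level need not resemble each other. Consider any discrete state space, possibly with random transitions, in which $G$ can be reached from every state and only entering $G$ is rewarded. The level of $x$ is now the least number of steps in which $G$ can be reached from $x$ with positive probability.

Let $p_-(x)$ be the probability that a uniformly chosen action in $x$ lowers the level. Let $p_+(x)$ be the probability that it raises the level, by any amount.

**Theorem 7** *Let $1\le i\le k$, $\delta>0$ and $\rho\ge0$. Suppose that $p_-(x)\le\delta$ on levels $1,\dots,k$, and that $p_+(x)\ge\rho\,p_-(x)$ on levels $1,\dots,k-1$. Then a zero-initialized Q-learning agent starting at level $i$ satisfies*

$$E[L]\;\ge\;E[T]\;\ge\;\frac1\delta\sum_{m=1}^{i}\sum_{j=m}^{k}\rho^{\,j-m}. \tag{5}$$

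Taking $\delta=b_-/b$ and $\rho=b_+/b_-$ shows that Whitehead's bound survives a weakening of Definition 1. It is enough that *at most* $b_-$ of the $b$ actions in each state lower the level, and that *at least* $b_+$ raise it in each non-goal state below level $k$.

## Conclusions

Whitehead's lower bound follows from the fact that a path to the goal must recross every boundary that it crosses outward. The expectation of that statement gives the exact mean time spent at every level, and the sum over levels is the bound. The standard derivations are not long, so the saving lies mainly in what must be established or quoted. There is no auxiliary chain, boundary-value problem, finiteness lemma, or stopping theorem. With inequalities in place of equalities, the same count applies to irregular and stochastic state spaces.

## Appendix

**Proof of Corollary 5.** Given any history that has not reached the goal, the agent reaches it within the next $k$ steps with probability at least $(b_-/b)^k$, by descending at every step. Hence $\Pr(T>nk)\le\big(1-(b_-/b)^k\big)^n\to0$, and the goal is reached with probability one. In that case the proof of Theorem 4 gives $E[T]=v_1+\dots+v_k=H$. When $\rho=1$, the double sum in (2) is $i(2k-i+1)/2$, and $b/b_-=2/(1-P_=)$. ∎

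**Proof of Corollary 6.** The double sum in (2) has at most $k^2$ terms. Since $\rho>1$, the largest is $\rho^{k-1}$. By Corollary 5,

$$\rho^{k-1}\le E[T]\le(b/b_-)\,k^2\rho^{k-1}.$$

Thus $\log E[T]=\Theta(k)=\Theta(|S|^{1/d})$. ∎

**Proof of Theorem 7.** As before, $L\ge T$, the first $T$ actions are chosen uniformly, and we may assume $E[T]<\infty$. Among these steps, let $d_j$ and $u_j$ be the expected numbers taken from level $j$ that lower and raise the level, respectively. Then $d_0=u_0=0$. Summing the two hypotheses over time, as in footnote 1, gives

$$d_1+\dots+d_k\le\delta\,E[T],\qquad u_j\ge\rho\,d_j\quad(0\le j<k).$$

Fix $j$ with $1\le j\le k$, and consider the set of states of level at least $j$. The path ends outside this set, so its number of exits equals its number of entries plus $\mathbf 1_{j\le i}$. A step lowers the level by at most one, so the exits are exactly the downward steps from level $j$. Every upward step from level $j-1$ is an entry. Therefore

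$$d_j\ge u_{j-1}+\mathbf 1_{j\le i}\ge\rho\,d_{j-1}+\mathbf 1_{j\le i}.$$

By induction $d_j\ge\sum_{m=1}^{\min(i,j)}\rho^{\,j-m}$. Summing over $j$ gives (5). ∎
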